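# Efficient Calibration in Label Ranking: The Gap Between Pairs and Triples

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic label ranker is sub-$k$ calibrated if its predictions for the order of any $k$ items match the observed frequencies. Such low-order notions were proposed as tractable substitutes for calibration on full rankings. We ask which of them a polynomial-time forecaster can guarantee on an arbitrary sequence of rankings, when all its predictions must come from one distribution that can be sampled. Sub-2 calibration is achievable with error $O(T^{-1/4})$ after $T$ rounds. For sub-3 calibration, an unrestricted forecaster still has polynomially small error. If one-way functions exist, however, the optimal polynomial-time error is $\Theta(1/\log T)$ at horizons polynomial in the number of items. The hard sequences can be generated efficiently, and for such sequences the assumption is also necessary. The gap is part of a complete classification. Every way of grouping the orders of $k$ items into two classes is easy to calibrate, and every grouping into three or more classes is hard.

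## 1 Introduction

In probabilistic label ranking (ProLR), a model predicts a distribution over the $m!$ rankings of an item set. Thies et al. (2026) introduced a hierarchy of calibration notions for such models. *Sub-$k$ calibration* conditions on the predicted distribution of the order of $k$ items. Its *rankwise* variant conditions only on the predicted probability of one such order. They recommend these notions when full rankings are out of reach, and leave calibration methods to future work.

Their experiments point to an obstacle. Separately trained pairwise classifiers are well calibrated, but the Plackett–Luce model fitted to them is not. One might hope that a richer model would repair this. We therefore ask: **which low-order notions can be guaranteed efficiently by any single distribution over rankings?**

On i.i.d. data, the empirical distribution of the training rankings is already nearly calibrated. We use the online setting of Foster and Vohra (1998), in which calibration alone is a nontrivial demand. Table 1 shows the answer.

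| Notion | Unrestricted time | Polynomial time |
|---|---|---|
| Sub-2, rankwise sub-$k$, rankwise top-$k$ | $O(T^{-1/4})$ | $O(T^{-1/4})$ |
| Sub-$k$, $k\ge3$ | $O(T^{-1/(2\cdot k!)})$ | $\Theta(1/\log T)$ |
| Winner of every $k$-subset, $k\ge3$ | $O(T^{-1/(2k)})$ | $\Theta(1/\log T)$ |

*Table 1: Calibration error for fixed $k$ and $T=m^d$, with any fixed integer $d\ge1$. The lower bounds assume one-way functions.*

**Contribution.**

1. **A computational gap with a tight rate.** Polynomial-time forecasters have sub-3 error $\Omega(1/\log T)$, whatever their model class. This matches the rate of the forecaster of Fishelson and Mohri (2026).
2. **A classification of low-order notions.** The same bound holds for every grouping of the orders of $k$ items into at least three classes. One efficient forecaster handles all groupings into two classes.
3. **The exact assumption.** Efficiently generated hard sequences exist if and only if one-way functions exist. For forecasters that only reweight observed rankings, the lower bound is unconditional.

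## 2 Related Work

**Online Calibration.** For a fixed number of outcomes, polynomial rates are attainable in polynomial time (Foster and Vohra, 1998; Mannor and Stoltz, 2010). Peng (2025), Fishelson et al. (2025), and Fishelson and Mohri (2026) treat high dimensions by averaging past outcomes. The last of these obtains the rate $1/\log T$. Tang (2026) proves matching lower bounds, which are information-theoretic and need the dimension to grow. In our setting each calibrated prediction may have just three outcomes, and polynomial rates are information-theoretically possible.

**Computational Aspects of Calibration.** Hazan and Kakade (2012) prove PPAD-hardness when the number of outcomes grows. Gopalan et al. (2024) study the hardness of auditing. Noarov et al. (2025) and Farina and Perdomo (2026) enforce many calibration constraints at once by solving an optimization problem over the forecast set. Linear optimization over ranking marginals is NP-hard, but this does not settle our question. It is already NP-hard for pairs, where calibration turns out to be easy.

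**Moving Averages.** Mannor, Shamma and Arslan (2007) showed that a moving average is weakly calibrated on every binary sequence. Our positive result for two classes adds a resampling step to their forecast. Soleymani et al. (2026) show that gradient descent fails against vector fields with curl. Our lower bound also uses a rotational test, and applies to every efficient algorithm.

**Hardness from Signatures.** Dwork et al. (2009) and Ullman and Vadhan (2011) showed that private synthetic data is hard to generate. We borrow the latter's combination of signatures with probabilistically checkable proofs. Our hard sequence uses randomly labeled trees, as do the lower bounds of Peng (2025) and Tang (2026). Our clause gadget uses cyclic orders, in the spirit of Galil and Megiddo (1977).

## 3 Online Probabilistic Label Ranking

**Notation.** Let $\mathcal I$ be a set of $m$ items and $\mathcal S_{\mathcal I}$ its rankings, viewed as bijections from items to positions. We write $a\succ b$ if $a$ is ranked above $b$, and $\mathcal S_k$ for the rankings of $\{1,\dots,k\}$. For an ordered tuple $B$ of $k$ distinct items, $\pi_B\in\mathcal S_k$ is the order that $\pi$ induces on its coordinates.

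**Protocol.** In each round $t=1,\dots,T$, the forecaster chooses a distribution $h_t$ on $\mathcal S_{\mathcal I}$ and nature chooses a ranking $\pi_t$. Both may randomize and both see all earlier rounds. Neither sees the other's current choice. We omit features, since our upper bounds ignore them and our lower bounds hold when they are constant.

**Definition 1.** A forecaster is *efficient* if it outputs a description of $h_t$ in time $\mathrm{poly}(m,T)$, from which $h_t$ can be sampled in time $\mathrm{poly}(m,T)$ up to total variation distance $1/T$. An *efficient source* is a randomized algorithm that, given $m$ and $T$, outputs $\pi_1,\dots,\pi_T$ in time $\mathrm{poly}(m,T)$.

This covers Plackett–Luce and Mallows models, their mixtures, and autoregressive models. All algorithms are uniform. They may draw uniform integers; we ignore the exponentially small error of simulating these with fair coins.

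**Calibration Error.** Let $\chi$ assign one of $r$ classes to each ranking. Let $p_t$ be the law of $\chi$ under $h_t$, and let $y_t$ be the unit vector of $\chi(\pi_t)$. The calibration error of $\chi$ is
$$
\mathrm{ECE}(\chi)=\frac1T\sum_{q}\Big\|\sum_{t:\,p_t=q}(y_t-q)\Big\|_1=\max_G\frac1T\sum_{t=1}^T\langle G(p_t),y_t-p_t\rangle. \tag{1}
$$
The maximum ranges over all *tests* $G$ with values in $[-1,1]^r$. It is attained by a test with values in $\{\pm1\}^r$.

## 4 Efficient Calibration in ProLR

We first put the low-order notions in a common form, and then state the upper and lower bounds. The proofs are in Appendix A.

**Definition 2.** A *view* with $r\ge2$ classes is a map $\kappa$ from $\mathcal S_k$ onto a set of size $r$. We write $\kappa_B(\pi)=\kappa(\pi_B)$ and $\mathrm{ECE}_\kappa=\max_B\mathrm{ECE}(\kappa_B)$.

The identity view has $k!$ classes and gives sub-$k$ calibration. The indicator of one order has two classes and gives rankwise sub-$k$ calibration. The view that reports the best of the $k$ items has $k$ classes. It describes, for example, a preference model used to choose among any $k$ candidate responses. Throughout, $\kappa$ is fixed and constants may depend on it.

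**Two Classes.** The forecaster keeps a moving average $q_{t+1}=(1-\eta)q_t+\eta\,\delta_{\pi_t}$, starting from any point mass. It predicts the empirical distribution of $N$ fresh samples from $q_t$.

**Theorem 4.1.** *With $N=\lceil\sqrt T\rceil$ and $\eta=1/\lceil T^{3/4}\rceil$, this forecaster is efficient. For every family $\mathcal E$ of subsets of $\mathcal S_{\mathcal I}$ and every strategy of nature,*
$$
\mathbb E\max_{E\in\mathcal E}\mathrm{ECE}(\mathbf 1_E)=O\Big(T^{-1/4}+\sqrt{\log|\mathcal E|/T}\Big).
$$

Each notion in the first row of Table 1 involves at most $m^k$ events. The forecaster does not depend on $\mathcal E$, so it achieves all of them at once.

**Three or More Classes.** Two known techniques give upper bounds for general views: the minimax argument of Hart (2021), and the harmonic weights of Fishelson and Mohri (2026).

**Theorem 4.2.** *Let $\kappa$ have $r$ classes.*

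*(i) Some forecaster guarantees $\mathbb E\,\mathrm{ECE}_\kappa=O(T^{-1/(2r)}+\sqrt{\log m/T})$ against every strategy of nature.*

*(ii) Some efficient forecaster guarantees $\mathbb E\,\mathrm{ECE}_\kappa=O(1/\log T+\sqrt{\log m/T})$ against every strategy of nature.*

Our main result is that the gap between (i) and (ii) cannot be closed.

**Theorem 4.3.** *Assume that one-way functions exist, and let $\kappa$ have at least three classes. There are a constant $c>0$ and an efficient source such that, for every efficient forecaster and every integer $d\ge1$,*
$$
\mathbb E\,\mathrm{ECE}_\kappa\ge\frac{c}{\log T}\qquad\text{for }T=m^d\text{ and all sufficiently large }m.
$$

Intuitively, three classes allow a game of rock–paper–scissors. We play it on many disjoint tuples, arranged so that each ranking beats every earlier ranking by an average margin of order $1/\log T$. A calibrated forecast must tie with the outcomes on average, because any distribution ties with itself. The forecaster must therefore put mass on rankings it has not seen.

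The remaining items prevent this by encoding a digital signature. A ranking that differs substantially from all earlier ones either contains a forgery or violates local constraints that every outcome satisfies. Predicting such violations is itself miscalibration.

**Corollary 4.4.** *Assume that one-way functions exist. An efficient forecaster can guarantee $\mathbb E\,\mathrm{ECE}_\kappa\le\mathrm{poly}(m)\,T^{-\varepsilon}$ for some $\varepsilon>0$ if and only if $\kappa$ has two classes. The same holds if the maximum over tuples is replaced by the average.*

**The Role of the Assumption.** The conclusion of Theorem 4.3 is equivalent to its hypothesis.

**Theorem 4.5.** *Assume that one-way functions do not exist, and let $\kappa$ have $r$ classes. For every efficient source and integer $d\ge1$, some efficient forecaster has $\mathbb E\,\mathrm{ECE}_\kappa=O(T^{-1/(2r)})$ for $T=m^d$ and infinitely many $m$.*

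No assumption is needed for forecasters that only reweight their data.

**Theorem 4.6.** *Let $\kappa$ have at least three classes, $T\ge32$, $L=\lceil\log_2T\rceil$ and $m\ge16kL^3$. There is a sequence $\pi_1,\dots,\pi_T$ on which $\mathrm{ECE}_\kappa\ge1/(4L)$ whenever $h_t$ is supported on $\{\pi_1,\dots,\pi_{t-1}\}$ for all $t\ge2$.*

## 5 Discussion, Conclusion and Future Work

**Practical Considerations.** Each triple on its own can be calibrated efficiently at a polynomial rate. The difficulty comes from requiring one samplable distribution for all triples. A method with fast worst-case guarantees must drop that requirement or settle for two-class notions such as the rankwise ones. The lower bound is asymptotic and uses artificial data, so it does not predict the error on any particular benchmark. Its tests are affine in the forecast, so restricting (1) to Lipschitz tests does not avoid it.

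**Conclusion.** Under a minimal cryptographic assumption, the calibration hierarchy has a computational boundary between sub-2 and sub-3. For every $k\ge3$, the same boundary separates rankwise sub-$k$ from sub-$k$ calibration. Only the number of classes determines on which side a view falls.

**Future Work.** We do not claim that the polynomial exponents in Table 1 are optimal. The exact efficient rate remains open when the error is averaged over tuples or measured with a fixed number of bins. Full-rank calibration and non-rankwise top-$k$ calibration have a number of classes that grows with $m$, and lie outside our classification.

## A Proofs

Section A.1 proves the upper bounds and Section A.2 the lower bounds.

### A.1 Achievability Results

We use a standard consequence of the Azuma–Hoeffding bound. If each of $X_1,\dots,X_J$ is a sum of $T$ martingale differences bounded by a constant, then
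$$
\mathbb E\max_j X_j/T=O\big(\sqrt{\log J/T}\big). \tag{2}
$$

**Proof of Theorem 4.1.** Fix $E\in\mathcal E$. Put $x_t=q_t(E)$, $Y_t=\mathbf 1_E(\pi_t)$ and $K_t=Nh_t(E)$. Given the past and $\pi_t$, the variable $K_t$ is $\mathrm{Bin}(N,x_t)$. By (1),
$$
\mathrm{ECE}(\mathbf 1_E)=\frac2T\max_g\sum_tg(K_t)(Y_t-K_t/N),
$$
where $g$ ranges over maps $\{0,\dots,N\}\to\{\pm1\}$.

Fix $g$ and let $\psi(x)=\mathbb E\,g(\mathrm{Bin}(N,x))$. This Bernstein polynomial satisfies $|\psi|\le1$ and $|\psi'|\le2N$. Since $K_t/N$ has conditional standard deviation at most $1/(2\sqrt N)$, the conditional mean of the $t$-th summand is at most
$$
\psi(x_t)(Y_t-x_t)+\frac1{2\sqrt N}.
$$

Let $\Psi$ be an antiderivative of $\psi$. As $x_{t+1}=x_t+\eta(Y_t-x_t)$, Taylor's theorem gives
$$
\eta\,\psi(x_t)(Y_t-x_t)\le\Psi(x_{t+1})-\Psi(x_t)+N\eta^2 .
$$
The differences telescope to at most $1$. So on every path, and for all $g$ and $E$, the conditional means average to at most
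$$
\frac1{\eta T}+N\eta+\frac1{2\sqrt N}=O(T^{-1/4}).
$$
Apply (2) to the centered sums, with $J=2^{N+1}|\mathcal E|$. ∎

**Lemma A.1.** *Let $q_t$ be the conditional law of $\pi_t$ given the past, and let $\hat q_t$ be a distribution determined by the past. If $h_t$ is the empirical distribution of $N=\lceil T^{1/r}\rceil$ fresh samples from $\hat q_t$, then*
$$
\mathbb E\,\mathrm{ECE}_\kappa\le\frac1T\sum_t\mathbb E\|q_t-\hat q_t\|_1+O\big(T^{-1/(2r)}+\sqrt{\log m/T}\big).
$$

*Proof.* Fix $B$ and a test $G$. By Cauchy–Schwarz, the expected $\ell_1$ distance between $p_t$ and the law of $\kappa_B$ under $\hat q_t$ is at most $\sqrt{r/N}$. Given the past, $h_t$ and $\pi_t$ are independent. Hence $\langle G(p_t),y_t-p_t\rangle$ has conditional mean at most $\|q_t-\hat q_t\|_1+\sqrt{r/N}$.

The vector $p_t$ lies in a fixed set of at most $(N+1)^{r-1}$ points. Apply (2) with $J=m^k2^{r(N+1)^{r-1}}$, noting that $(N+1)^{r-1}/T=O(T^{-1/r})$. ∎

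**Proof of Theorem 4.2 (i).** Restrict forecasts to empirical distributions of $N$ rankings. The game with loss $\mathrm{ECE}_\kappa$ is then finite. Against any known mixed strategy of nature, the forecaster can take $\hat q_t=q_t$ in Lemma A.1. By the minimax theorem, one mixed strategy achieves the same bound against every strategy of nature. ∎

**Proof of Theorem 4.2 (ii).** We follow Fishelson and Mohri (2026), and give the argument to cover the maximum over tuples. Use $R=\lfloor\sqrt T\rfloor$ epochs of $\lfloor T/R\rfloor$ rounds. The leftover rounds cost at most $2R/T$.

Let $\nu_e$ be the empirical distribution of epoch $e$, and a fixed point mass for $e\le0$. Put
$$
D=\lfloor\sqrt R\rfloor,\qquad H=\sum_{i=1}^D\frac1i,\qquad g_s=\sum_{i=1}^D\frac{\nu_{s-i}}{iH}.
$$
In each round of epoch $e$, draw $i\in\{1,\dots,D\}$ with probability $1/(iH)$ and predict $g_{e-i}$.

Grouping rounds by the index $s=e-i$ can only increase the error. There are at most $m^k2^{r(R+D)}$ choices of a tuple and a sign vector for each index. By (2), replacing the random choice of $i$ by its expectation costs $O(T^{-1/4}+\sqrt{\log m/T})$.

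Fix $B$, and let $\bar y_e$ be the law of $\kappa_B$ under $\nu_e$. At most $2D$ indices lie outside $[0,R-D]$, and together they contribute at most $4D/R$. The others contribute at most
$$
\frac1{RH}\sum_{s=0}^{R-D}\|v_s\|_1,\qquad v_s=\sum_{i=1}^D\frac{\bar y_{s+i}-\bar y_{s-i}}{i}.
$$
The Fourier multiplier of this convolution has modulus $2\big|\sum_{i\le D}\sin(i\theta)/i\big|\le4$. Parseval's identity, applied to $(\bar y_e)_{-D\le e\le R}$ extended by zero, gives $\sum_s\|v_s\|_2^2\le16(R+D+1)$. By Cauchy–Schwarz, the displayed contribution is $O(\sqrt r/H)=O(1/\log T)$. ∎

**Proof of Theorem 4.5.** We use the theorem of Impagliazzo and Luby (1989). Suppose that one-way functions do not exist. Let $f_m$ be a polynomial-time computable family of functions on strings of length $\mathrm{poly}(m)$, and let $x$ be uniform. Then for every $d$ there is a polynomial-time randomized algorithm $I$ such that, for infinitely many $m$, the pairs $(x,f_m(x))$ and $(I(1^m,f_m(x)),f_m(x))$ are within total variation distance $m^{-d}$.

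Let $x$ consist of the coins of the source and an index $t\le2^{\lceil\log_2T\rceil}$, where indices above $T$ are treated as $T$. Put $f_m(x)=(t,\pi_1,\dots,\pi_{t-1})$. Define $\hat q_t$ by applying $I$ to this value, running the source on the returned coins, and taking its $t$-th ranking.

Each $t\le T$ has probability at least $1/(2T)$. Hence $\frac1T\sum_t\mathbb E\|q_t-\hat q_t\|_1\le4/T$ for infinitely many $m$. Lemma A.1 finishes the proof. ∎

### A.2 Hardness Results

From now on, $\kappa$ has at least three classes and $L=\lceil\log_2T\rceil$.

#### A sequence that beats its past

Identify three of the classes with $\mathbb Z_3$, and fix $\rho^z\in\mathcal S_k$ with $\kappa(\rho^z)=z$ for each $z\in\mathbb Z_3$. Define a matrix $A$ on the classes by $A(z,z+1)=1$ and $A(z+1,z)=-1$ for $z\in\mathbb Z_3$, with all other entries zero.

The test $G(p)=A^\top p$ takes values in $[-1,1]^r$, and $\langle G(p),p\rangle=0$ by skew-symmetry. Averaging (1) over any tuples $B_1,\dots,B_n$ therefore gives
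$$
\mathrm{ECE}_\kappa\ge\frac1T\sum_t\mathbb E_{\sigma\sim h_t}\,\frac1n\sum_{j=1}^nA\big(\kappa_{B_j}(\sigma),\kappa_{B_j}(\pi_t)\big). \tag{3}
$$

**Lemma A.2.** *One can sample $z_1,\dots,z_T\in\mathbb Z_3^n$ in time $\mathrm{poly}(n,T)$ so that, with probability at least $1-T^2e^{-n/(8L^2)}$,*
$$
\frac1n\sum_{j=1}^nA(z_{s,j},z_{t,j})\ge\frac1{2L}\qquad\text{for all }s<t. \tag{4}
$$

*Proof.* Write $t-1$ in binary as $t_1\dots t_L$, with the most significant bit first. Independently for each $j$, draw a uniform level $\ell\in\{1,\dots,L\}$. Draw independent uniform labels $\xi(w)\in\mathbb Z_3$ for all binary strings $w$ of length $\ell-1$, and set
$$
z_{t,j}=\xi(t_1\dots t_{\ell-1})+t_\ell .
$$
Let the expansions for $s<t$ first differ at position $\ell^*$. There are three cases.

- If $\ell<\ell^*$, then $z_{t,j}=z_{s,j}$, and the entry of $A$ is $0$.
- If $\ell=\ell^*$, then $z_{t,j}=z_{s,j}+1$, and the entry is $1$.
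- If $\ell>\ell^*$, the two values are independent and uniform, and the entry has mean $0$.

Each term thus has mean $1/L$. By Hoeffding's inequality, a given pair violates (4) with probability at most $e^{-n/(8L^2)}$. Take a union bound. ∎

**Proof of Theorem 4.6.** With $n=16L^3$, we have $T^2e^{-2L}<1$, so some sequence satisfies (4). Choose $n$ disjoint tuples, and let $\pi_t$ order $B_j$ as $\rho^{z_{t,j}}$. In (3), the first round contributes at least $-1$ and every later round at least $1/(2L)$. The average is at least $1/(4L)$, because $T\ge4L+2$. ∎

#### Reading comparisons through a view

A general view does not reveal whether $a\succ b$. We recover such comparisons with a fixed set of reference items.

Call two rankings of the same set *equivalent* if $\kappa_B$ agrees on them for every tuple $B$ in that set. Reserve a *frame* $F=\{f_1,\dots,f_{2M}\}$, and call all other items *working items*. For a set $U$ of working items, a ranking of $F\cup U$ is *standard* if
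$$
f_1\succ\dots\succ f_M\succ U\succ f_{M+1}\succ\dots\succ f_{2M}.
$$
A working item $w$ is *sound* for $\sigma$ if the restriction of $\sigma$ to $F\cup\{w\}$ is equivalent to the unique standard ranking of that set.

We use the following theorem of Atkinson and Beals (2001). Let $\Gamma_n\le\mathcal S_n$, $n\ge1$, be groups whose union is closed under taking permutation patterns. Then, for all large $n$, the groups $\Gamma_n$ belong to a single one of these families:

1. the symmetric groups;
2. the groups of cyclic rotations, or these groups extended by the reversal;
3. for fixed $\alpha$ and $\beta$, the groups that permute the first $\alpha$ points among themselves, permute the last $\beta$ among themselves, and fix the rest; or, with $\alpha=\beta$, these groups extended by the reversal.

**Lemma A.3.** *There is $M\ge k$, depending only on $\kappa$, with the following property. If $U$ is a nonempty set of sound items for $\sigma$, then the restriction of $\sigma$ to $F\cup U$ is equivalent to a standard ranking.*

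*Proof.* Let $\Gamma_n$ consist of the $\tau\in\mathcal S_n$ equivalent to the identity. By relabeling items, for any ranking $\sigma$ of an $n$-set, $\tau\circ\sigma$ is equivalent to $\sigma$ if and only if $\tau\in\Gamma_n$. So $\Gamma_n$ is closed under composition and is a group. Equivalence survives restriction to subsets, so the union of the $\Gamma_n$ is closed under patterns.

Since $\kappa$ is not constant, $\Gamma_k\ne\mathcal S_k$. This excludes family 1. Choose $M\ge k$ so large that the classification holds for all $n\ge2M$, and, in family 3, so that $M>\max(\alpha,\beta)$. We transform the restriction of $\sigma$ by elements of $\Gamma_{|F\cup U|}$.

In family 2, the order on $F$ is a rotation of the standard order, possibly reversed. Reverse if necessary, and rotate until $f_1$ is first in $F\cup U$. Now $F$ is in standard order. For each $w\in U$, the order on $F\cup\{w\}$ differs from the standard one by a rotation or reflection that fixes the first position and keeps $f_2\succ f_3$. Only the identity does so. Hence every $w$ lies between $f_M$ and $f_{M+1}$.

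In family 3, each order on $F\cup\{w\}$ is standard up to shuffles at its two ends and a possible reversal. The order of $f_M$ and $f_{M+1}$ shows whether it is reversed, so this is the same for all $w$. Reverse if necessary. All of $U$ then lies between $f_M$ and $f_{M+1}$. The shuffled frame items occupy the first $\alpha$ and last $\beta$ positions of $F\cup U$, so the shuffles can be undone. ∎

Since $\kappa$ is not constant, there are $\rho,\rho'\in\mathcal S_k$ that differ by swapping two adjacent positions and have different classes. For distinct working items $a,b$, form a tuple $B_{ab}$ with $a$ and $b$ in the swapped coordinates. Fill the other coordinates with frame items, so that a standard ranking induces $\rho$ if $a\succ b$ and $\rho'$ otherwise. Define
$$
[a\,b](\sigma)=\mathbf 1\{\kappa_{B_{ab}}(\sigma)=\kappa(\rho)\}.
$$
If $\sigma$ has a sound item, let $\sigma'$ be a standard ranking given by Lemma A.3 for the set of all its sound items. For sound $a$ and $b$, the value $[a\,b](\sigma)$ is then the indicator that $a\succ b$ in $\sigma'$.

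Finally, let $V_w(\sigma)$ count the tuples in $F\cup\{w\}$ whose class under $\sigma$ differs from their standard class. Thus $V_w(\sigma)=0$ exactly when $w$ is sound.

#### Signing a ranking

We use three standard tools.

- **Signatures** (Rompel, 1990). If one-way functions exist, there is a signature scheme that is existentially unforgeable under chosen-message attack. That is, a polynomial-time algorithm with the verification key and a signing oracle signs an unqueried message with probability negligible in the security parameter. We take verification to be deterministic and signatures to have fixed length.
- **Codes** (Spielman, 1996). There are binary codes with polynomial-time encoding, and polynomial-time decoding from a constant fraction $\delta_0\in(0,1)$ of errors.
- **PCPs of proximity** (Ben-Sasson et al., 2006; Dinur, 2007). For every $\delta>0$ there are $\gamma>0$ and a polynomial-time map from circuits $C$ to 3-CNF formulas $\varphi(x,x')$ with two properties. From an input $x$ accepted by $C$, one can compute in polynomial time an $x'$ such that $(x,x')$ satisfies $\varphi$. If $(x,x')$ violates less than a $\gamma$ fraction of the clauses, then $x$ is within relative Hamming distance $\delta$ of an accepted input.

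A *message* is a list $(\rho_1,\dots,\rho_n)\in\mathcal S_k^n$, and $n$ is also the security parameter.

**Lemma A.4.** *There are integers $a_0$ and $W$, depending only on $\kappa$ and the tools above, such that the following holds for $n\ge2$ and $m\ge n^{a_0}$. Each verification key determines disjoint tuples $B_1,\dots,B_n$ and a function*
$$
Q(\sigma)=w_0+\sum_{B,i}w_{B,i}\,\mathbf 1\{\kappa_B(\sigma)=i\}\ \ge0,\qquad\sum_{B,i}|w_{B,i}|\le W,
$$
*with two properties.*

*(a) Given the key and a validly signed message $(\rho_j)_j$, one can compute in polynomial time a ranking $\pi$ with $Q(\pi)=0$ and $\pi_{B_j}=\rho_j$ for all $j$.*

*(b) Given the key and a ranking $\sigma$ with $Q(\sigma)<1$, a polynomial-time decoder returns a validly signed message $(\rho_j)_j$. The fraction of indices $j$ with $\kappa_{B_j}(\sigma)\ne\kappa(\rho_j)$ is at most $Q(\sigma)$.*

*Proof.* **Formulas.** Let $K=\binom k2$. For each $j$, define a circuit $C_j$ whose input is a word $x$ followed by $K$ strings of the same length as $x$. It accepts if two conditions hold: $x$ is the codeword of a validly signed message, and the $K$ strings are constant, with values equal to the $K$ pairwise comparison bits of $\rho_j$.

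Apply the PCP of proximity with $\delta=\delta_0/(K+1)$. Then replace all variables of each of the $K$ strings by a single variable, and call the result $\varphi_j$. The formulas $\varphi_1,\dots,\varphi_n$ share the variables of $x$ and no others. Repeat literals so that each clause has exactly three.

Suppose that an assignment violates less than a $\gamma$ fraction of $\varphi_j$. The corresponding circuit input then differs from an accepted input in at most $\delta_0|x|<|x|$ places. Consequently:

$(*)$ The word $x$ decodes to a validly signed message, and the $K$ comparison variables of $\varphi_j$ describe its $j$-th order.

**Items.** The $K$ comparison variables of $\varphi_j$ are represented by the $K$ pairs within a tuple $B_j$. Every other variable is represented by its own pair of items. A variable with pair $(a,b)$ is read from a ranking $\sigma$ as $[a\,b](\sigma)$.

Each clause receives three items $e_1,e_2,e_3$, indexed modulo 3, and one *guard* item for each literal. All these items are working items. Together with the frame, they number at most $n^{a_0}$ for a suitable $a_0$. Any further items have no role.

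**Penalties.** Consider the $i$-th literal of a clause. Name its pair $(a,b)$ so that, in a standard ranking, the literal is false exactly when $a\succ b$. Let $(u,v)=(e_i,e_{i+1})$, and let $g$ be the guard. Put
$$
P=[u\,b]+\big(2-[a\,g]-[g\,b]-[b\,a]\big)+\big(2-[u\,g]-[g\,v]-[v\,u]\big)+3\!\!\sum_{w\in\{a,b,u,v,g\}}\!\!V_w .
$$
This function is integer-valued, and its first three terms sum to at least $-2$. So $P\ge1$ if one of the five items is not sound. If all five are sound, the brackets are comparisons in the linear order $\sigma'$, and all terms are nonnegative. Hence $P\ge0$ always.

If $P(\sigma)=0$, then $a\succ b$ and $u\succ v$ cannot both hold in $\sigma'$. Otherwise the two parentheses would force $a\succ g\succ b$ and $u\succ g\succ v$. This gives $u\succ b$, contradicting $[u\,b]=0$.

Every linear order has $e_i\succ e_{i+1}$ for some $i$. Therefore, if all three penalties of a clause vanish, the assignment read from $\sigma$ satisfies that clause.

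Let $|\varphi_j|$ be the number of clauses of $\varphi_j$, and define
$$
Q_j=\sum_{w\in B_j}V_w+\frac1{\gamma|\varphi_j|}\sum_{\text{literal occurrences in }\varphi_j}P,\qquad Q=\frac1n\sum_{j=1}^nQ_j .
$$
Each $V_w$ and each $P$ is an affine combination of indicators $\mathbf 1\{\kappa_B=i\}$ with bounded total weight. The same is therefore true of $Q$.

**Proof of (a).** Compute the codeword and an assignment satisfying every $\varphi_j$. Build a standard ranking as follows. Order each $B_j$ and each variable pair according to the assignment, and put all of them above all clause items.

In each clause, choose a true literal $i$ and order the clause items as $e_i\succ e_{i+2}\succ e_{i+1}$. Then $u\succ v$ holds for that literal only. So no literal has both $a\succ b$ and $u\succ v$.

Insert each guard between $a$ and $b$ if $a\succ b$, and between $u$ and $v$ if $u\succ v$. If neither holds, insert it below $a,b$ and above $u,v$. In all three cases both parentheses vanish, as do $[u\,b]$ and all $V_w$. Hence $Q(\pi)=0$.

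**Proof of (b).** The decoder reads $x$ from $\sigma$ and decodes it. Suppose that $Q_j(\sigma)<1$. Then all items of $B_j$ are sound, and less than a $\gamma$ fraction of $\varphi_j$ is violated. By $(*)$, the decoded message is validly signed and $\sigma'_{B_j}=\rho_j$. Equivalence gives $\kappa_{B_j}(\sigma)=\kappa(\rho_j)$.

By Markov's inequality, the fraction of indices with $Q_j(\sigma)\ge1$ is at most $Q(\sigma)$. Since $Q(\sigma)<1$, at least one index has $Q_j(\sigma)<1$. Both claims follow. ∎

#### Completing the lower bound

**Proof of Theorem 4.3.** Put $n=\lfloor m^{1/a_0}\rfloor$. The source generates a key pair and draws $z_1,\dots,z_T$ by Lemma A.2. It signs the messages $\mu_t=(\rho^{z_{t,j}})_{j\le n}$ and turns them into rankings $\pi_t$ by Lemma A.4(a). This source is efficient.

Fix an efficient forecaster and $T=m^d$. Let $\Phi_t(\sigma)$ indicate that the decoder returns a validly signed message outside $\{\mu_1,\dots,\mu_{t-1}\}$. We claim that, for all large $m$,
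$$
\frac1T\sum_t\mathbb E\,\mathbb E_{\sigma\sim h_t}\Phi_t(\sigma)\le\frac2T. \tag{5}
$$

To see this, consider a forger who is given a verification key with parameter $n$. It picks $m$ uniformly among the polynomially many values with $\lfloor m^{1/a_0}\rfloor=n$, and picks $t\le m^d$ uniformly. It simulates the first $t-1$ rounds, querying the signing oracle on $\mu_1,\dots,\mu_{t-1}$ only. It then samples from $h_t$ and runs the decoder.

If (5) fails for the chosen $m$, the forger succeeds with probability at least $1/T$, after allowing for the sampling error in Definition 1. Failure of (5) for infinitely many $m$ would thus give success probability $1/\mathrm{poly}(n)$ for infinitely many $n$. This contradicts unforgeability and proves the claim.

Let $Z$ indicate that (4) fails. Since $L=O(\log n)$, Lemma A.2 gives $\mathbb EZ\le1/T$ for large $m$. For every $t$ and every ranking $\sigma$,
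$$
\frac1n\sum_jA\big(\kappa_{B_j}(\sigma),z_{t,j}\big)\ge\frac1{2L}-2Q(\sigma)-2\Phi_t(\sigma)-2Z. \tag{6}
$$
Indeed, if $Q(\sigma)\ge1$, $\Phi_t(\sigma)=1$ or $Z=1$, the right side is below $-1$. Otherwise $\sigma$ decodes to $\mu_s$ for some $s<t$. By Lemma A.4(b), $\kappa_{B_j}(\sigma)=z_{s,j}$ for all but at most a $Q(\sigma)$ fraction of the indices. Each exceptional index changes its term in (4) by at most $2$, which proves (6).

Next, $Q(\pi_t)=0$ for all $t$. Applying (1) with a constant test to each indicator in $Q$ gives, on every path,
$$
\frac1T\sum_t\mathbb E_{\sigma\sim h_t}Q(\sigma)=\frac1T\sum_t\Big(\mathbb E_{\sigma\sim h_t}Q(\sigma)-Q(\pi_t)\Big)\le W\cdot\mathrm{ECE}_\kappa. \tag{7}
$$

Since $\kappa_{B_j}(\pi_t)=z_{t,j}$, we may insert (6) into (3). Using (7), taking expectations, and applying (5) yields
$$
(1+2W)\,\mathbb E\,\mathrm{ECE}_\kappa\ge\frac1{2L}-\frac6T .
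$$
The right side is at least $1/(4L)$ for large $m$. The constant $W$ depends on neither $d$ nor the forecaster, so the theorem follows. ∎

**Proof of Corollary 4.4.** For two classes, apply Theorem 4.1 to the at most $m^k$ events of the view.

For three or more classes, the average over tuples is at least $m^{-k}\mathrm{ECE}_\kappa$. A guarantee $O(m^{a}T^{-\varepsilon})$ for either the average or the maximum would therefore give $\mathbb E\,\mathrm{ECE}_\kappa=O(m^{a+k}T^{-\varepsilon})$. For $T=m^d$ with $d>(a+k)/\varepsilon$, this contradicts Theorem 4.3. ∎
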